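# Quasi-Polynomial Approximation of Probabilistic Ontology-Mediated Queries: A Conditional Dichotomy for ELHI⊥ and Frontier-Guarded Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Over tuple-independent data, computing the exact probability of an ontology-mediated query from (ELHI⊥, UCQ) is #P-hard unless the query is first-order rewritable. We ask which queries can be approximated with small relative error, in data complexity. The *support width* of a query is the largest treewidth of a minimal support with at most $n$ facts in which no element can be split. We consider Boolean unions of conjunctive queries under ELHI⊥ ontologies or frontier-guarded existential rules, and Boolean unions of conjunctive two-way regular path queries. We prove that every such query of polylogarithmic support width has a quasi-polynomial randomised approximation scheme. Assuming that 3-colourability requires circuits of size $2^{n^{\Omega(1)}}$, no other query in these classes has one. Under this assumption, the probability can be approximated in quasi-polynomial time exactly when the size of a smallest support can be computed in that time. A fully polynomial scheme requires bounded width unless Clique has a randomised fixed-parameter algorithm. Whether bounded width suffices for such a scheme is left open.

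**Keywords:** ontology-mediated query answering, probabilistic query evaluation, approximate counting, minimal supports, description logic, existential rules

## 1. Introduction

In probabilistic ontology-mediated query answering, each fact of the data is present independently with a given probability. The task is to compute the probability that the data and an ontology together entail a query. The exact version of this task is well understood, thanks to work on unions of conjunctive queries (UCQs) [DS12], description logics [JL12] and homomorphism-closed queries [AC22]. In their study of the Shapley value, Bienvenu, Figueira and Lafourcade [BFL24, §6.3] classified all ontology-mediated queries (OMQs) in (ELHI⊥, UCQ): those rewritable into a safe UCQ are tractable, and all others are #P-hard. Thus any essential use of recursion in the ontology makes exact computation intractable.

It is natural to turn to approximation. Sampling gives a small additive error, but rare events and conditional probabilities require a small *relative* error. For the Shapley value, relative approximation is already hard for graph reachability [KK23; BFL24, §4.4]. For probabilities, the picture is more varied:

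- First-order rewritable OMQs inherit the fully polynomial randomised approximation scheme (FPRAS) for DNF formulas [KLM89, JL12].
- Reachability has an FPRAS. This was shown first for acyclic graphs [FG23, ABGM23], and recently for all graphs by Feng, Fu and Guo [FFG26].
- Some regular path queries are conditionally inapproximable [ABGM23].

To our knowledge, no criterion separating the two behaviours has been given, even for regular path queries or for the description logic EL.

We give such a criterion for quasi-polynomial time. The hardness proof in [BFL24] exploits the *size* of the minimal supports of a query. We show that approximation is governed by their *treewidth*, once all unnecessary identifications of elements have been undone. We call the resulting function the support width. Our results hold for frontier-guarded queries, which include (ELHI⊥, UCQ), UCQs under frontier-guarded existential rules of any arity, and path queries. The queries may be disconnected and may contain constants.

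Our main algorithmic result is unconditional: polylogarithmic width gives a quasi-polynomial approximation scheme, and bounded width gives one whose dependence on the number $n$ of facts is $n^{O(\log n)}$. Under a subexponential circuit lower bound for 3-colourability, polylogarithmic width is also necessary. At this scale, therefore, approximating the probability of an answer is no harder than finding the size of its smallest explanation. For EL ontologies that propagate concepts along sets of roles, we make the criterion explicit and show that its hard side is NP-hard.

The algorithm rests on a general result about monotone circuits of small depth. We can approximate the probability of such a circuit whenever every satisfying assignment has *some* derivation that uses no variable twice. This is essentially the read-1 condition studied by Jukna [Juk24]. It is weaker than decomposability, for which an FPRAS is known [MdC24], because the two sides of a conjunction may depend on the same variables.

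Several ingredients come from earlier work. Improving a rough estimate into an accurate one goes back to Sinclair and Jerrum [SJ89], population resampling is used as in [AV94], and recursion over logarithmic depth as in [GJK+97]. The new difficulty is that our intermediate estimates only lie between two probabilities that may be exponentially far apart (Lemma 8). Our lower bounds combine Grohe's grid embedding [Gro07] with the familiar use of very small probabilities. Our unfoldings are related to the dissociations of [AC22].

We do not obtain polynomial running time for bounded width, and we do not show that the general criterion is decidable.

Section 2 gives the preliminaries, and Section 3 defines support width and states the dichotomy. Section 4 proves the lower bounds and Section 5 the upper bound. Section 6 contains the explicit classification, and Section 7 discusses open questions.

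## 2. Preliminaries

### 2.1. Databases and Queries

A *database* $D$ is a finite set of facts, and $\mathrm{dom}(D)$ is its set of elements. For a finite set $C$ of constants, a *$C$-homomorphism* is a homomorphism that fixes the members of $C$. A Boolean query $Q$ is *$C$-hom-closed* if its satisfaction is preserved by $C$-homomorphisms. A database satisfying $Q$ is a *support*. It is *minimal* if no proper subset is a support. Each query comes with a fixed finite signature and a fixed set $C$, which we may take to be non-empty.

### 2.2. Frontier-Guarded Queries

Consider a Datalog program $\Pi$ with a nullary goal predicate. Besides variables, its rules may mention constants from $C$ and finitely many *parameters*, which behave like constants whose values are chosen later, in the style of [RK13]. The program is *frontier-guarded* if, in each rule whose head has variables, some body atom contains all of them. The associated *frontier-guarded query* holds in $D$ if the goal is derivable for some values of the parameters. This query is $C$-hom-closed, and parameter values outside $\mathrm{dom}(D)\cup C$ are never needed.

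The following queries are frontier-guarded.

- *Boolean UCQs under frontier-guarded existential rules.* These can be rewritten into frontier-guarded Datalog [BBtC13]. A constant of the UCQ is handled by a fresh unary marker, whose single fact is added to the program.
- *Boolean OMQs from (ELHI⊥, UCQ).* The concept ⊥ can be traded for an extra disjunct [BFL24, Lemma 1], and a normalised ELHI TBox is a set of guarded rules.
- *Boolean unions of conjunctive two-way regular path queries.* The query variables become parameters, and each automaton state becomes a unary derived predicate.

### 2.3. Probabilistic Query Evaluation

A *probabilistic database* assigns a rational probability, written in binary, to each fact of a database $D$. The problem $\mathsf{PQE}_Q$ asks for the probability $P$ that $Q$ holds when each fact is kept independently with its probability.

An *approximation scheme* receives such an input, of length $\ell$, together with $\varepsilon\in(0,1]$. With probability at least $3/4$, it returns a number in $[(1-\varepsilon)P,(1+\varepsilon)P]$. It is an *FPRAS* if it runs in time $\mathrm{poly}(\ell,1/\varepsilon)$, and a *QPRAS* if it runs in time $2^{(\log \ell)^{O(1)}}\mathrm{poly}(1/\varepsilon)$.

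Let $\mathcal A,\mathcal B$ be upward-closed families of subsets of a finite set. We write $\mathcal A\,\square\,\mathcal B$ for the family of sets containing disjoint subsets $X_1\in\mathcal A$ and $X_2\in\mathcal B$. Under every product distribution, the inequalities of van den Berg–Kesten [BK85] and Harris [Har60] give

$$\Pr(\mathcal A\,\square\,\mathcal B)\;\le\;\Pr(\mathcal A)\Pr(\mathcal B)\;\le\;\Pr(\mathcal A\cap\mathcal B).\tag{1}$$

### 2.4. Treewidth and Complexity

The treewidth $\mathrm{tw}(D)$ is that of the Gaifman graph of $D$, in which elements are adjacent if they occur in a common fact. We use two known results.

- A graph with $n$ vertices and treewidth $w$ has a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log n)$ [Bod88].
- There is $\delta>0$ such that every graph of sufficiently large treewidth $w$ has a $g\times g$ grid minor with $g\ge w^\delta$ [CC16].

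Our dichotomy uses the following hypothesis.

> **(H)** There is $\eta>0$ such that, for all sufficiently large $g$, no Boolean circuit of size $2^{g^\eta}$ decides 3-colourability of graphs with $g$ vertices.

## 3. Support Width: Definition & Basic Results

An *unfolding* of a database $M$ is a database $M'$ with a $C$-homomorphism $h:M'\to M$ that induces a bijection between their facts. An unfolding may thus split elements, but it may not copy facts. A minimal support $M$ is *irreducible* if $h$ is injective on elements for every unfolding that satisfies $Q$. The *support width* of $Q$ is the function

$$w_Q(n)=\max\{\mathrm{tw}(M) : M\text{ is an irreducible support of }Q,\ |M|\le n\},$$

with value $0$ if there is no such non-empty $M$. It is *polylogarithmic* if $w_Q(n)\le(\log n)^{O(1)}$.

**Lemma 1.** *Every minimal support $S$ of a $C$-hom-closed query has an unfolding that is an irreducible support.*

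*Proof.* Among the unfoldings of $S$ that satisfy the query, choose $M$ with the most elements. A proper subset of $M$ maps to a proper subset of $S$, so $M$ is minimal. An unfolding of $M$ is also an unfolding of $S$, and it has more elements than $M$ unless its homomorphism is injective. ∎

**Example 2.** Take the EL TBox $\{\exists s.A\sqsubseteq A,\ \exists t.B\sqsubseteq B\}$ and the query $A(c)\wedge B(c)$. A minimal support consists of an $s$-path and a $t$-path from $c$, ending in the appropriate concept assertions. The two paths can cross so as to form a large grid. However, all crossings outside $c$ can be split, so the support width is $1$.

Now add $\exists r.A\sqsubseteq A$ and $\exists r.B\sqsubseteq B$. The paths can then share $r$-facts, and these cannot be split. Section 6 shows that the width becomes $\Omega(\sqrt n)$. △

Our main result is the following dichotomy.

**Theorem 3.** *Assume (H). For every frontier-guarded query $Q$, the following are equivalent:*

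1. *$\mathsf{PQE}_Q$ has a QPRAS.*
2. *The size of a smallest support of $Q$ within a given database can be computed in bounded-error quasi-polynomial time.*
3. *$Q$ has polylogarithmic support width.*

*The implications (3)⇒(1)⇒(2) hold without (H).*

## 4. Intractability Results

In this section, $Q$ is any decidable $C$-hom-closed query over a finite signature.

**Lemma 4.** *The size of a smallest support of $Q$ within $D$ can be computed with bounded error by one call to an approximation scheme for $\mathsf{PQE}_Q$, with $\varepsilon=1/2$ and an input of polynomial length.*

*Proof.* Give each of the $n$ facts probability $p=2^{-n-3}$. If there is no support, then $P=0$. If a smallest support has $k$ facts, then $p^k\le P\le 2^np^k=p^{k-1}/8$. A correct estimate therefore lies in $[p^k/2,\ 3p^{k-1}/16]$. These intervals are pairwise disjoint and exclude $0$. ∎

**Lemma 5.** *Let $M$ be an irreducible support, given with a $g\times g$ grid minor of its Gaifman graph that avoids $C$. Let $V$ be a non-empty finite set, and let $R_{ij}\subseteq V^2$ for all distinct $i,j\le g$. One can construct in polynomial time a database $D$ with $|D|\le |M|\,|V|^{O(1)}$ such that the following are equivalent:*

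- *$D$ contains a support with at most $|M|$ facts.*
- *There are $v_1,\dots,v_g\in V$ with $(v_i,v_j)\in R_{ij}$ for all $i\ne j$.*

*Proof.* Let $R_{ii}$ be equality on $V$. We give each element of $M$ outside $C$ a list of allowed values. An element in the branch set of the grid vertex $(i,j)$ has the list $R_{ij}$. Elements outside the branch sets have a single dummy value.

We impose constraints on adjacent elements. Within a branch set, they must take equal values. If they lie in the branch sets $(i,j)$ and $(i,j+1)$, their first components must agree. If they lie in $(i,j)$ and $(i+1,j)$, their second components must agree. A solution then gives the branch set $(i,j)$ a value $(v_i,v'_j)$, and the diagonal forces $v_i=v'_i$. So a solution exists iff the required $v_1,\dots,v_g$ exist.

We build $D$ as follows. Take each fact of $M$, and each assignment of allowed values to its non-constant elements that respects the constraints between them. Add the copy of the fact in which every such element $a$ is replaced by the pair consisting of $a$ and its value. Forgetting the values is a $C$-homomorphism $h:D\to M$.

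A solution yields a copy of $M$ inside $D$. Conversely, let $S\subseteq D$ be a support with $|S|\le|M|$. Then $h(S)\models Q$, so $h(S)=M$ by minimality. Hence $h$ is a bijection between the facts of $S$ and those of $M$, and $S$ is an unfolding of $M$. By irreducibility, each non-constant element of $M$ occurs in $S$ with exactly one value. Every constraint concerns two elements of a common fact, so these values form a solution. ∎

**Theorem 6.**

*(a) Assume (H). If $w_Q$ is not polylogarithmic, then the size of a smallest support cannot be computed in bounded-error quasi-polynomial time, and $\mathsf{PQE}_Q$ has no QPRAS.*

*(b) If $w_Q$ is unbounded, then $\mathsf{PQE}_Q$ has no FPRAS, unless Clique parameterised by solution size has a bounded-error fixed-parameter algorithm.*

*Proof.* (a) For every $c$, there are irreducible supports $M$ of arbitrarily large treewidth with $\mathrm{tw}(M)>(\log|M|)^c$. Deleting $C$ lowers the treewidth by at most $|C|$. Once the treewidth is large enough, we therefore obtain a $g\times g$ grid minor avoiding $C$ with

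$$g\ \ge\ \mathrm{tw}(M)^{\delta/2}\ \ge\ (\log|M|)^{c\delta/2}.$$

With $|V|=3$, Lemma 5 reduces 3-colourability on $g$ vertices to the smallest support problem on $O(|M|)$ facts.

Suppose the latter problem has a bounded-error quasi-polynomial algorithm. Hardwire $M$ and its grid minor, reduce the error below $2^{-g^2}$, and fix random bits that work for all graphs on $g$ vertices. Since $g=O(|M|)$, the resulting circuit has size at most $2^{(\log|M|)^e}$, where $e$ does not depend on $c$. This is at most $2^{g^{2e/(c\delta)}}$, which contradicts (H) when $c$ is large. The claim about QPRASes follows by Lemma 4.

(b) Given $g$, enumerate databases until an irreducible support with a $g\times g$ grid minor avoiding $C$ is found. Irreducibility is decidable, since a database has finitely many unfoldings up to renaming. The search terminates because $w_Q$ is unbounded. Lemmas 5 and 4 then turn an FPRAS into a bounded-error algorithm for $g$-Clique with running time $f(g)\,|V|^{O(1)}$, for a computable $f$. ∎

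## 5. An Approximation Scheme for Queries of Small Width

This section proves the upper bound.

**Theorem 7.** *For every frontier-guarded query $Q$, there are a constant $c$ and an approximation scheme for $\mathsf{PQE}_Q$ with the following property. Given an input of length $\ell$ with $n\ge2$ facts, and an integer $w\ge w_Q(n)$, it runs in time*

$$2^{O((w+1)^c\log^2 n)}\cdot\mathrm{poly}(\ell,1/\varepsilon).$$

### 5.1. Proof Idea via Reachability

Let $P_d(u,v)$ be the probability that there is a directed path of length at most $2^d$ from $u$ to $v$. A shortest path splits into two halves that share no edge, so (1) gives

$$\max_x P_d(u,x)P_d(x,v)\ \le\ P_{d+1}(u,v)\ \le\ \sum_x P_d(u,x)P_d(x,v).$$

Accurate values at level $d$ thus determine the values at level $d+1$ up to a polynomial factor. This remains true after fixing the presence or absence of any edges, which allows the rough values to be made accurate. Each of the logarithmically many levels costs a polynomial factor in time.

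For a general query, we split irreducible supports along tree decompositions. The obstacle is that the width assumption concerns only the whole query. An intermediate event may hold only through derivations that use some fact twice. We therefore attach two events to each intermediate step: a smaller one, to which the left inequality of (1) applies, and a larger one, to which the right inequality applies. The next lemma makes progress even when their probabilities are far apart.

### 5.2. Improving an Estimate Between Two Events

Fix a product distribution on $\{0,1\}^m$, with $m\ge1$, and events $\mathcal L\subseteq\mathcal H$. For $\sigma\in\{0,1\}^i$, let $L(\sigma)$ and $H(\sigma)$ be their probabilities when the first $i$ bits are fixed to $\sigma$. We write $L$ and $H$ when no bit is fixed.

**Lemma 8.** *Let $K\ge1$. Suppose we can test membership in $\mathcal H$ and query an oracle whose answers, which may depend on the history, satisfy*

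$$L(\sigma)/K\le U(\sigma)\le H(\sigma).$$

*For $\varepsilon\in(0,1]$, using $O(m^2K/\varepsilon^2)$ queries and tests, we can compute numbers $V$ and $Z$ such that:*

*(a) $L/2\le V\le 8H$ with probability at least $3/4$;*

*(b) if $\mathcal L=\mathcal H$, then $|Z-L|\le\varepsilon L$ with probability at least $3/4$.*

*Proof.* Let $N$ be the least power of two with $N\ge64mK/\varepsilon^2$. At stage $i$ we hold a list of strings $\sigma_j$ of length $i$, with weights $a_j\ge0$. Stage $0$ has only the empty string, with weight $1$. For $i<m$, we proceed as follows.

1. Query $U_j=U(\sigma_j)$ and put $Z_i=\sum_j a_jU_j$. If $Z_i=0$, all later lists are empty.
2. Otherwise, draw $N$ indices independently, choosing $j$ with probability $a_jU_j/Z_i$. Each draw of $j$ produces a copy of $\sigma_j$ with weight $Z_i/(NU_j)$.
3. Replace each copy by its two extensions, multiplying its weight by the probability of the new bit.

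At the last stage, let $Z_m$ be the total weight of the strings in $\mathcal H$. We output

$$V=\max_{0\le i\le m}Z_i,\qquad Z=Z_m.$$

For the analysis, put $\hat L_i=\sum_ja_jL(\sigma_j)$ and $\hat H_i=\sum_ja_jH(\sigma_j)$ at stage $i$. Then $Z_i\le\hat H_i$ for all $i$, and $\hat L_m\le Z_m$.

In step 2, an entry with $U_j>0$ keeps its weight in expectation. An entry with $U_j=0$ is lost, but it has $L(\sigma_j)=0$. Step 3 preserves both sums. Hence $(\hat L_i)$ is a martingale with mean $L$, and $(\hat H_i)$ is a non-negative supermartingale starting at $H$. The maximal inequality gives

$$\Pr(V>8H)\le1/8.\tag{2}$$

This proves both claims when $L=0$, so assume $L>0$.

Condition on the history up to the draws of stage $i$. Since $L(\sigma_j)\le KU_j$, the conditional variance of $\hat L_{i+1}$ is at most

$$\frac{Z_i}{N}\sum_{j:\,U_j>0}\frac{a_jL(\sigma_j)^2}{U_j}\ \le\ \frac{KZ_i\hat L_i}{N}.$$

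For $\lambda>0$, stop the martingale at the first stage with $Z_i>\lambda$, before the draws of that stage. Summing the conditional variances shows that the stopped martingale has variance at most $mK\lambda L/N$. By Chebyshev's inequality, for every $\theta>0$,

$$\Pr\big(V\le\lambda\ \text{ and }\ |\hat L_m-L|\ge\theta L\big)\ \le\ \frac{mK\lambda}{N\theta^2L}.\tag{3}$$

For (a), the event $V<L/2$ implies $\hat L_m<L/2$. By (3) with $\lambda=L$ and $\theta=1/2$, it has probability at most $1/16$. Together with (2), this proves (a).

For (b), we have $H=L$ and $Z=\hat L_m$. Combine (2) with (3) for $\lambda=8L$ and $\theta=\varepsilon$. The total failure probability is at most $1/4$. ∎

The constants in (a) do not depend on $K$. This is what prevents errors from accumulating in the recursion below.

### 5.3. Tight Circuits

We consider monotone circuits arranged in levels. A gate of level $0$ is a variable or a constant. Any other gate $g$ is a disjunction of at most $R$ *terms* $g'\wedge g''$, where $g'$ and $g''$ have lower levels. We identify an assignment with its set of true variables.

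Let $\mathcal H_g$ be the set of assignments satisfying $g$. Define $\mathcal L_g=\mathcal H_g$ at level $0$, and otherwise

$$\mathcal L_g=\bigcup_{g'\wedge g''\text{ a term of }g}\mathcal L_{g'}\,\square\,\mathcal L_{g''}.$$

Both families are upward closed, and $\mathcal L_g\subseteq\mathcal H_g$. The circuit is *tight* if they coincide at the output gate. Nothing is required at the other gates.

**Proposition 9.** *Consider a tight circuit with $m$ variables, at most $R$ terms per gate, and output at level $d\ge1$. Let the probabilities of its variables have total bit length $b$. Its probability can be approximated within relative error $\varepsilon$, with success probability $3/4$, in time $(2mR)^{O(d)}\,\mathrm{poly}(b,1/\varepsilon)$.*

*Proof.* Let $L_g$ and $H_g$ be the probabilities of $\mathcal L_g$ and $\mathcal H_g$. For every product distribution, and so also after fixing any variables, (1) gives

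$$L_g\le R\cdot\max L_{g'}L_{g''},\qquad \max H_{g'}H_{g''}\le H_g,\tag{4}$$

where the maxima range over the terms of $g$.

We define a recursive procedure that, given $g$ and a product distribution, returns with high probability a number $V_g\in[L_g/2,\,8H_g]$. At level $0$ it returns the exact probability. Otherwise, it applies Lemma 8(a) to $\mathcal L_g\subseteq\mathcal H_g$, with $\varepsilon=1$ and $K=512R$. Membership in $\mathcal H_g$ is tested by evaluating the circuit.

To answer an oracle query $\sigma$, we call the procedure on all gates in the terms of $g$, with the variables fixed according to $\sigma$. We then compute

$$\tfrac1{64}\max V_{g'}V_{g''}.$$

If all these calls succeed, (4) places this number between $L_g(\sigma)/(256R)$ and $H_g(\sigma)$. Rounding it down to a power of two, or keeping it if it is zero, gives a valid oracle answer.

One run makes at most $T=\mathrm{poly}(m,R)$ recursive calls. Suppose each fails with probability at most $1/(20T)$. Couple the run with an ideal run in which invalid oracle answers are replaced by valid ones. The two runs differ with probability at most $1/20$, so the real run succeeds with probability at least $7/10$. The median of $O(\log T)$ runs fails with probability at most $1/(20T)$, which closes the induction. The number of operations grows by a factor $\mathrm{poly}(m,R)$ per level.

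At the output gate, tightness allows us to use Lemma 8(b) with the requested $\varepsilon$ and the same oracle. We reduce the failure probability of the recursive calls, and then of the result, by taking medians. This costs one further factor $\mathrm{poly}(m,R,1/\varepsilon)$.

It remains to bound the size of the numbers. All distributions used arise from the input by fixing variables, so every non-zero $L_g(\sigma)$ is at least $2^{-b}$. We may therefore replace oracle answers below $2^{-b}/K$ by $0$, and answers above $1$ by $1$. Weights are then divided only by powers of two with polynomially bounded exponents, so they have polynomial bit length. The draws can be simulated by fair coins with negligible error. ∎

### 5.4. The General Case

We now build a tight circuit for a frontier-guarded query. Given a tree decomposition, we call a ground rule *local* if all its elements lie in one bag.

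**Lemma 10.** *Every frontier-guarded query $Q$ is defined by a finite set $\Pi^+$ of Horn rules without parameters, whose nullary goal occurs in no body, with the following property. For each support $M$, there is a set $F\subseteq\mathrm{dom}(M)\cup C$, of size bounded in terms of $Q$, such that the goal is derivable by local rules in every tree decomposition of $M$ whose bags all contain $F$.*

*Proof.* Let $\Pi$ define $Q$. For each rule with body $\beta$, each $\gamma\subseteq\beta$ and each $Y\subseteq\mathrm{vars}(\gamma)$, introduce an atom $S_{\gamma,Y}$ with a fresh predicate and arguments $Y$. It expresses $\gamma$ with the other variables existentially quantified. Replace the rule by the following rules:

- $S_{\emptyset,\emptyset}\leftarrow{}$, and $S_{\{\alpha\},\mathrm{vars}(\alpha)}\leftarrow\alpha$ for each $\alpha\in\beta$;
- projections $S_{\gamma,Y'}\leftarrow S_{\gamma,Y}$, for $Y'\subseteq Y$;
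- joins $S_{\gamma_1\cup\gamma_2,Y_1\cup Y_2}\leftarrow S_{\gamma_1,Y_1}\wedge S_{\gamma_2,Y_2}$, whenever $\mathrm{vars}(\gamma_1)\cap\mathrm{vars}(\gamma_2)\subseteq Y_1\cap Y_2$;
- a rule deriving the original head from $S_{\beta,Y}$, where $Y$ is the set of head variables.

This preserves the query. Given $M$, let $F$ consist of $C$ and parameter values for which the goal is derived. We show by induction on derivations that each atom derived by $\Pi$ is derivable by local rules.

Consider a rule of $\Pi$ applied with a substitution $\theta$. By induction, each of its ground body atoms lies in a bag, and we assign the atom to such a node. By frontier-guardedness, the ground head also lies in a bag, and we root the decomposition there. For a node $t$, let $\gamma_t$ be the set of body atoms assigned to its subtree. Let $Y_t$ be the set of variables of $\gamma_t$ that $\theta$ sends into the bag of $t$.

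We derive $\theta(S_{\gamma_t,Y_t})$ bottom-up. For each child $u$ of $t$, first project $Y_u$ to the variables sent into the bag of $t$. This step is local at $u$. By connectedness of the decomposition, it retains all variables of $\gamma_u$ sent into the bag of $t$. These include every variable shared with an atom assigned outside the subtree of $u$. We can thus join the results with each other and with the atoms assigned to $t$, locally at $t$. At the root, we project and derive the head.

Finally, turn the parameters into extra arguments of every derived predicate, and add a rule projecting the old goal to a new nullary goal. All steps remain local, because every bag contains $F$. ∎

**Proposition 11.** *Fix a frontier-guarded query $Q$. Given $D$ with $n\ge2$ facts and $w\ge w_Q(n)$, one can construct in time $n^{O((w+1)^c)}$ a tight circuit with $O(\log n)$ levels whose variables are the facts of $D$ and which accepts exactly the supports $X\subseteq D$. The constant $c$ depends only on $Q$.*

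*Proof.* Let $\nu=n^{O(1)}$ bound the number of ground atoms of $\Pi^+$ over $C$ and the domain of any database with at most $n$ facts. A *token* is a fact of $D$, or a ground derived atom over $\mathrm{dom}(D)\cup C$ paired with a *rank* in $\{1,\dots,\nu\}$. A *ranked rule* is a ground rule of $\Pi^+$ whose derived atoms carry ranks, with the rank of the head larger than all ranks in the body.

*Construction.* Let $s=O((w+1)^c)$, with constants determined below. There is a gate $[A,B]_d$ for each level $d=O(\log n)$ and all sets $A,B$ of at most $s$ tokens. Intuitively, it says that $B$ can be produced if $A$ is assumed.

At level $0$, the gate $[\emptyset,\{f\}]_0$ is the variable $f$, for each fact $f$. The gate $[\emptyset,\emptyset]_0$ is true, as is $[\mathrm{body}(\rho),\{\mathrm{head}(\rho)\}]_0$ for each ranked rule $\rho$. All other gates of level $0$ are false.

The terms of $[A,B]_{d+1}$ are all $[A_1,B_1]_d\wedge[A_2,B_2]_d$ such that

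$$B\subseteq B_1\cup B_2,\qquad A_1\cup A_2\subseteq A\cup B_1\cup B_2.\tag{5}$$

Conjunction with $[\emptyset,\emptyset]_d$ carries any gate to the next level. The output is the gate $[\emptyset,\{(\mathrm{Goal},\nu)\}]$ at the last level. The circuit has size $n^{O(s)}$.

*Soundness.* Say that $X$ and a set $\Gamma$ of ranked rules *produce* the facts in $X$ and the heads in $\Gamma$. We claim that if $X$ satisfies $[A,B]_d$, then there is $\Gamma$ such that every token of $B$ is produced, and every body token of $\Gamma$ is produced or lies in $A$. This is clear at level $0$. By (5), it is preserved by taking the union of the two sets of rules. At the output, $A$ is empty, so induction on ranks shows that every produced atom is derivable from $X$. Hence $X\models Q$.

*Completeness and tightness.* Let $X\models Q$. It suffices to show that $X\in\mathcal L_g$ for the output gate $g$. By Lemma 1, there are an irreducible support $M$ and a $C$-homomorphism $h:M\to X$ that is injective on facts. Thus $|M|\le n$ and $\mathrm{tw}(M)\le w$. Take a binary tree decomposition of $M$ of depth $O(\log n)$ and width at most $3w+2$, and add the set $F$ of Lemma 10 to every bag.

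Apply the local rules on $M$ in rounds. For each derived atom, choose a local rule that derives it in the earliest round, and use that round as its rank. Give the goal rank $\nu$. Call the chosen ranked rules and the facts of $M$ *items*. There are $n^{O(1)}$ items, and every token occurring in them is produced by exactly one item.

Assign each item to a node whose bag contains its elements. At each node, combine the assigned items in a balanced binary tree, and then combine the result with the trees built for its children. This gives a binary tree of depth $O(\log n)$ whose leaves are the items. For each of its vertices $v$, the elements shared between the items below $v$ and the other items lie in a single bag.

For an inner vertex $v$, define two sets of tokens:

- $A_v$ contains those used in a body below $v$ and produced elsewhere.
- $B_v$ contains those produced below $v$ that are used in a body elsewhere or are the goal.

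All these tokens have their elements in one bag, and each atom has only one rank. Each set therefore has size $O((w+1)^c)$, where $c$ is the largest arity in $\Pi^+$. For a leaf, take the pair $(A_v,B_v)$ prescribed for that item at level $0$. We choose $s$ to bound the sizes of all these sets.

The pairs at a vertex and its two children satisfy (5), because a token needed from outside one child is produced either below the other child or outside the parent. Applying $h$ preserves (5) and sends ranked rules to ranked rules. Since $h$ is injective on facts, the facts below two siblings have *disjoint* images.

By induction, the image of the set of facts below $v$ therefore belongs to the family $\mathcal L$ of the gate $[h(A_v),h(B_v)]_d$, whenever $d$ is at least the height of $v$. At the root, this gives $X\in\mathcal L_g$. ∎

*Proof of Theorem 7.* Apply Proposition 9 to the circuit of Proposition 11, with $m=n$, $R=n^{O((w+1)^c)}$ and $d=O(\log n)$. ∎

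*Proof of Theorem 3.* The implication (3)⇒(1) follows from Theorem 7, with a fixed polylogarithmic bound on $w_Q$. Lemma 4 gives (1)⇒(2), and Theorem 6(a) gives (2)⇒(3). ∎

## 6. An Explicit Dichotomy for Propagation Ontologies

A common use of recursion is to propagate properties along roles. In the running example of [BFL24], for instance, dishes inherit properties from their ingredients. Given non-empty finite sets $\Sigma_1,\dots,\Sigma_k$ of role names, distinct concept names $A_1,\dots,A_k$ and constants $c_1,\dots,c_k$, consider the OMQ $Q=(\mathcal T,q)$ with

$$\mathcal T=\{\exists r.A_i\sqsubseteq A_i : i\le k,\ r\in\Sigma_i\},\qquad q=A_1(c_1)\wedge\dots\wedge A_k(c_k).$$

It holds iff, for each $i$, a directed $\Sigma_i$-walk leads from $c_i$ to an element with an $A_i$-assertion. The sets $\Sigma_i$ are *laminar* if any two of them are nested or disjoint.

Width bounds of the kind used below are known for directed Steiner networks [FM16], which correspond to equal sets $\Sigma_i$, and for walks of prescribed length modulo a constant [AGW25].

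**Theorem 12.** *If the sets $\Sigma_i$ are laminar, then $w_Q(n)=O(k^2)$, and $\mathsf{PQE}_Q$ has an approximation scheme running in time $n^{O(\log n)}\mathrm{poly}(\ell,1/\varepsilon)$. Otherwise, $w_Q(n)=\Omega(\sqrt n)$, and approximating $\mathsf{PQE}_Q$ within relative error $1/2$ is NP-hard.*

*Proof.* **Laminar case.** Order the sets by size, so that for $i<j$ the set $\Sigma_i$ is contained in $\Sigma_j$ or disjoint from it. Let $M$ be an irreducible support. We build role-labelled graphs $U_0=\emptyset,U_1,\dots,U_k$, each with a homomorphism to $M$ that is injective on edges. We maintain three properties:

1. $U_j$ is the union of $j$ walks, and the image of the $i$-th walk witnesses $A_i(c_i)$.
2. Each connected component of $U_j$ uses only roles from a single $\Sigma_i$ with $i\le j$.
3. $\mathrm{tw}(U_j)\le\max(\mathrm{tw}(U_{j-1}),1)+4j$.

To build $U_j$, let $U'$ consist of the components of $U_{j-1}$ that use only roles from $\Sigma_j$. By laminarity, the other components use no role from $\Sigma_j$. Form a graph $G$ by adding to $U'$ an isolated edge for each $\Sigma_j$-fact of $M$ outside the image of $U_{j-1}$. Also add two isolated vertices $x$ and $y$, mapped to $c_j$ and to the end of a walk in $M$ witnessing $A_j(c_j)$.

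A *jump* is a move between two vertices of $G$ with the same image. Choose a walk $W$ from $x$ to $y$ that uses edges and as few jumps as possible, say $e$. Define the *level* of a vertex as the least number of jumps needed to reach it from $x$, capped at $e+1$. Unreachable vertices have level $e+1$. Every prefix of $W$ is optimal, so the level along $W$ rises by one at each jump and is otherwise constant. Along an edge of $G$, the level never rises.

Let $G'$ be the union of $U'$ and $W$, with the jumps of $W$ treated as edges. It is a union of at most $j$ walks, and the level is monotone along each. Thus, for every $i$, at most $j$ edges cross the cut between levels $\le i$ and levels $>i$. Each level induces a subgraph of $G$.

Take a tree decomposition of each level. Add to all its bags the at most $4j$ endpoints of the edges crossing the two adjacent cuts, and link these decompositions in order of level. This shows that $\mathrm{tw}(G')\le\mathrm{tw}(G)+4j$. To obtain $U_j$, contract the jumps and restore the components outside $U'$. All three properties hold.

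Finally, add to $U_k$ an $A_i$-assertion at the end of the $i$-th walk, and merge all preimages of each $c_i$ into that constant. The result has treewidth $O(k^2)$, satisfies $Q$, and maps to $M$ injectively on facts. By minimality it is an unfolding of $M$, and by irreducibility it is isomorphic to $M$. Theorem 7 now applies.

**Non-laminar case.** After renumbering, there are $r\in\Sigma_1\cap\Sigma_2$, $s\in\Sigma_1\setminus\Sigma_2$ and $t\in\Sigma_2\setminus\Sigma_1$. Take $g^2$ disjoint $r$-edges on fresh elements, indexed by a $g\times g$ grid. Link them by $s$-edges, row after row, into a path that starts at $c_1$ and ends in an $A_1$-assertion. Link them by $t$-edges, column after column, into a path that starts at $c_2$ and ends in an $A_2$-assertion. Add $A_i(c_i)$ for $i\ge3$, and call the result $M$.

Each conjunct has a unique witnessing walk. These walks and their final assertions use every fact, so $M$ is a minimal support. In an unfolding that satisfies $Q$, the witnessing walks must map onto these unique walks. All facts incident to a non-constant element must then remain attached to the corresponding endpoint of its $r$-edge. All facts incident to a constant must remain attached to that constant. Hence $M$ is irreducible.

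The support $M$ has $O(g^2)$ facts, and contracting its $r$-edges exhibits a $g\times g$ grid minor. This gives $w_Q(n)=\Omega(\sqrt n)$. Both $M$ and the minor are computable in time polynomial in $g$. Lemmas 5 and 4 therefore give a polynomial-time reduction from 3-colourability. ∎

## 7. Discussion and Future Work

For OMQs in (ELHI⊥, UCQ), exact probabilistic evaluation is hard as soon as minimal supports have unbounded size. We have shown that quasi-polynomial approximation remains possible as long as irreducible supports have polylogarithmic treewidth, and that under (H) this boundary is exact. The argument does not rely on binary signatures or forest-shaped models, so it also covers frontier-guarded existential rules.

Two questions separate Theorem 3 from a polynomial-time dichotomy whose hard side is NP-hardness. The first is whether bounded support width always gives an FPRAS, as it does for reachability [FFG26]. By Theorem 6(b), a positive answer would characterise the frontier-guarded queries with an FPRAS, under the assumption made there. The second is whether unbounded width always comes with efficiently constructible irreducible supports containing polynomially large grid minors, as in Theorem 12. This would allow (H) to be replaced by the assumption that NP has no bounded-error quasi-polynomial algorithms.

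It also remains to determine whether bounded or polylogarithmic support width is decidable, already for regular path queries. Finally, our lower bounds apply to all decidable $C$-hom-closed queries, including OMQs based on ALCI, and it would be interesting to find a matching upper bound for ontologies with disjunction.
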